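# On the Indefiniteness of Earth Mover's Distance and Its Relation to Set Disjointness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernels built from the earth mover's distance (EMD) are usually indefinite, and their use is often justified through reproducing kernel Krein spaces. This requires the kernel to be a difference of two positive definite kernels. We prove that, for a path-connected ground metric, EMD kernels have such a decomposition only if the ground space is a real tree, where the usual kernel is already positive definite. The same holds for feature maps into any Banach space of nontrivial type. For Wasserstein distances of any order, a single closed curve in the ground space rules out both. The failure is essentially maximal: the negative eigenvalues of an $N\times N$ kernel matrix can have total magnitude $N^{3/2-o(1)}$. The proofs rest on an exact copy of the set disjointness matrix inside EMD.

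## I. Introduction

This paper asks whether kernels based on the earth mover's distance (EMD) have a feature space at all, even an indefinite one. EMD is the least cost of rearranging one distribution of mass into another [2]. The cost of moving a unit of mass is the *ground distance*. Common choices are the Euclidean distance, its square, and thresholded versions of these [3].

The kernel $\exp(-u\,\mathit{EMD})$ performs well in classification [4] but is seldom positive definite (PD). Over a tree, EMD is an $L_1$ distance and hence conditionally negative definite (CND) [5]. By Godard [6] and Bretagnolle et al. [7], subsets of trees are the only metric spaces whose EMD is CND. Naor and Schechtman [8] showed that planar EMD is far from $L_1$, and Gartland et al. [9] give recent bounds for grids.

The standard response is to work in a *Krein space*, where the inner product may be indefinite [11], [12]. Gardner et al. [1] apply Krein support vector machines to EMD and several variants, and Togninalli et al. [13] apply them to Wasserstein graph kernels. A kernel has a reproducing kernel Krein space exactly when it is a difference of two PD kernels [10]. This is automatic on a finite sample, but not on the space from which new data are drawn.

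Da Costa et al. [14] point out that this condition is rarely checked, and they verify it for regular invariant kernels on homogeneous spaces. Negative examples include Schwartz's Banach space construction [10] and the distance kernels of Lim and Mémoli [15] and Ma and Stepanov [16] that are not trace class. To our knowledge, the question has not been settled for EMD. Distortion bounds do not decide it. For example, EMD on the circle is within a factor of 2 of a CND kernel (cut the circle at a random point), yet we will see that it has no Krein space.

### A. Contributions

- In Section III, we show that EMD contains the disjointness matrix of $k$-bit sets exactly, with a gap that is only polynomially small in $k$. All that is needed is one non-geodesic arc or one closed curve, with no smoothness or dimension assumption.
- In Section IV, we prove that EMD over a path-connected metric space has a Krein space if and only if the space is a real tree. Changing the radial profile or passing to a Banach space of nontrivial type does not help. We also treat all Wasserstein distances on spaces containing a closed curve, and the thresholded and transformed kernels of [1].
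- In Section V, we determine the worst-case growth exponent of the negative part of the kernel matrix. We also show that approximate decompositions need features whose norm is exponential in a power of the inverse error.

The next section fixes notation and collects the background we need.

## II. Preliminaries

### A. Metrics and Curves

Throughout, $(X,d)$ is a metric space. An *arc* is a homeomorphic image of a compact interval, and a *simple closed curve* is a homeomorphic image of a circle.

**Definition 1.** $X$ is a *real tree* if any two distinct points are joined by a unique arc, and that arc is isometric to an interval. An arc with endpoints $a,b$ is *bent* if $d(a,x)+d(x,b)>d(a,b)$ for each of its other points $x$.

**Lemma 1.** *A path-connected metric space that is not a real tree contains a bent arc.*

*Proof.* Any two distinct points are joined by an arc. If some pair is joined by two arcs, then $X$ contains a simple closed curve. Deleting a short piece of this curve leaves an arc whose endpoints are much closer than its diameter. So in every case some arc is not isometric to an interval.

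Such an arc has points $x<m<y$ with
$$e(x,y):=d(x,m)+d(m,y)-d(x,y)=e_0>0 .$$
Fix $m$. By compactness, choose a shortest parameter interval $[a,b]\ni m$ with $e(a,b)\ge e_0$. If $z\in(a,m]$ satisfied $d(a,z)+d(z,b)=d(a,b)$, the triangle inequality would give $e(z,b)\ge e(a,b)$, contradicting minimality. The case $z\in[m,b)$ is symmetric. ∎

### B. Kernels

A symmetric kernel $K$ is PD if all of its finite matrices are positive semi-definite. It is CND if $\sum c_ic_jK(x_i,x_j)\le0$ whenever $\sum c_i=0$. If $K$ is CND, then $e^{-uK}$ is PD for all $u>0$ by Schoenberg's theorem.

**Definition 2.** A kernel $K$ on a set $Z$ is *decomposable* if $K=K_+-K_-$ with $K_\pm$ PD. It *factors through* a Banach space $E$ if $K(x,y)=\langle a(x),b(y)\rangle$ for some maps $a:Z\to E$ and $b:Z\to E^*$.

No boundedness, continuity, or measurability is required of $K_\pm$, $a$, or $b$. A decomposable kernel factors through a Hilbert space: if $\phi_\pm$ are feature maps of $K_\pm$, take $a=(\phi_+,\phi_-)$ and $b=(\phi_+,-\phi_-)$.

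A Banach space $E$ has *nontrivial type* if there are $q\in(1,2]$ and $T<\infty$ such that
$$\Big(\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|^2\Big)^{1/2}\le T\Big(\sum_i\|x_i\|^q\Big)^{1/q} \tag{1}$$
for all finite families $x_i\in E$, where the $\epsilon_i$ are independent uniform signs. Every uniformly convex space has nontrivial type [18]. This includes Hilbert spaces, $L_q$ for $1<q<\infty$, and the semi-inner-product reproducing kernel Banach spaces of [17]. Some restriction on $E$ is necessary, since every bounded kernel factors through $\ell_1(Z)$.

**Definition 3.** A *profile* is a continuous function $f:[0,\infty)\to\mathbb R$ that, for some $t_0>0$, is not constant on any nondegenerate subinterval of $[0,t_0]$.

Every continuous function that is strictly monotone near $0$ is a profile. Examples are $t^\alpha$ and $\exp(-ut^\alpha)$ for $u,\alpha>0$.

### C. Earth Mover's Distance

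A *ground distance* is a continuous symmetric function $D:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. Let $\mathcal P(X)$ be the set of compactly supported Borel probability measures on $X$, and define
$$\mathit{EMD}(\mu,\nu)=\min_\pi\int D\,\mathrm d\pi ,$$
where $\pi$ ranges over the flows (couplings) with marginals $\mu$ and $\nu$. If $\Gamma\subseteq X$ is compact, then $\mathcal P(\Gamma)$ is compact and metrizable in the weak topology, and EMD is continuous on $\mathcal P(\Gamma)^2$ [24].

**Definition 4.** A set $\Gamma\subseteq X$ is an *obstacle with exponent $p$* if either

1. $D=d$, $p=1$, and $\Gamma$ is a bent arc; or
2. $\Gamma$ is a simple closed curve, and $D\ge\kappa d^p$ on $\Gamma\times\Gamma$ for some $\kappa>0$.

## III. Set Disjointness Inside EMD

The motivating example is the circle. There, a flow is determined by the amount of mass that circulates, and EMD is a minimum over this one number [19]. We seek a long cycle of sources and sinks in which a deficit at any one of many places forces mass to circulate, while several deficits cost no more than one. The cost then records whether any deficit is present.

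The following lemma supplies the cycle. See Appendix A for its proof.

**Lemma 2.** *Let $\Gamma$ be an obstacle with exponent $p$, and let $\theta>0$. There are an integer $C\ge1$ and a constant $c_0>0$ such that, for infinitely many $n$, there exist points $u_1,\dots,u_n,v_1,\dots,v_n\in\Gamma$, numbers $\varphi_i,\chi_i\in[-C,C]$, and $s\ge c_0n^{-p-2}$ with the following properties. Write*
$$r_{ij}=D(u_i,v_j)-\varphi_i+\chi_j .$$

1. *All $r_{ij}\ge0$. Moreover, $r_{ii}=0$ for $i\le n$, $r_{i,i+1}=0$ for $i<n$, and $r_{n1}=s$.*
2. *If $C\le l\le n-C$ and $j\le l<i$, then $r_{ij}\ge s$.*
3. *$D(u_i,v_i)\le\theta$ for all $i$. Each point of $\Gamma$ is within $d$-distance $\theta$ of both $u_i$ and $v_i$ for some $i$.*
4. *$\max_iD(u_i,v_i)-\min_iD(u_i,v_i)\ge c_0$.*

**Theorem 1.** *Let $\Gamma$ be an obstacle with exponent $p$, let $f$ be a profile, and let $O\subseteq\mathcal P(\Gamma)$ be nonempty and open. There is $c_1>0$ such that, for infinitely many $k$, there exist finitely supported $\mu_A,\nu_B\in O$, indexed by the subsets $A,B$ of a $k$-element set, and numbers $\lambda,\Delta$ with*
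$$f(\mathit{EMD}(\mu_A,\nu_B))=\lambda+\Delta\cdot\mathbf 1[A\cap B=\emptyset],\qquad|\Delta|\ge c_1k^{-p-4}. \tag{2}$$

*Proof.* Fix $\mu_0\in O$. Choose $\theta\in(0,t_0)$ and $\sigma\in(0,1/3)$ so small that $O$ contains every measure obtained from $\mu_0$ by moving each point a distance at most $\theta$ and then relocating at most $3\sigma$ of the mass. Apply Lemma 2 with this $\theta$, and take $n$ large.

*Base weights.* Assign each point of $\Gamma$ to the first index provided by property 3, and let $w_i^0$ be the $\mu_0$-mass assigned to $i$. Let $i_-$ and $i_+$ minimize and maximize $D(u_i,v_i)$. For $\alpha\in[0,1]$, put
$$w_i=(1-2\sigma)w_i^0+\frac\sigma n+\sigma(1-\alpha)\mathbf 1[i=i_-]+\sigma\alpha\mathbf 1[i=i_+].$$
As $\alpha$ varies, $\sum_iw_iD(u_i,v_i)$ sweeps an interval in $[0,\theta]$ of length at least $\sigma c_0$.

*Encoding.* Let $i_1$ maximize $|\varphi_i-\varphi_{i+1}|$ and let $i_2$ maximize $|\chi_i-\chi_{i+1}|$ over $1\le i<n$. Let $L$ be a set of $k=n-2C-1$ integers in $[C,n-C]$ that avoids $i_1$ and $i_2$. Take $0<\varepsilon\le\varepsilon_0:=\sigma/(4nk)$.

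For $A\subseteq L$, set $\xi_l=-\varepsilon/2$ on $A$ and $\xi_l=\varepsilon/2$ on $L\setminus A$. Set
$$\xi_{i_1}=k\varepsilon-\sum_{l\in L}\xi_l\,\frac{\varphi_l-\varphi_{l+1}}{\varphi_{i_1}-\varphi_{i_1+1}},$$
reading $0/0$ as $0$. All other $\xi_i$, including $\xi_0$ and $\xi_n$, are zero. Then $0\le\xi_{i_1}\le3k\varepsilon/2$, and
$$\sum_{i=1}^{n-1}\xi_i(\varphi_i-\varphi_{i+1})=k\varepsilon(\varphi_{i_1}-\varphi_{i_1+1}) \tag{3}$$
does not depend on $A$. Define $\zeta_i$ from $B\subseteq L$ in the same way, using $\chi$ and $i_2$. Thus $\xi_i+\zeta_i=-\varepsilon$ if $i\in A\cap B$, and $\xi_i+\zeta_i\ge0$ otherwise.

Let $\mu_A$ place mass $\mu_i=w_i+\xi_i-\xi_{i-1}$ at $u_i$, and let $\nu_B$ place mass $\nu_i=w_i-\zeta_i+\zeta_{i-1}$ at $v_i$. Both $\sum|\xi_i|$ and $\sum|\zeta_i|$ are at most $2k\varepsilon\le\sigma/(2n)$. Hence these are probability measures in $O$.

*The optimal flow.* Any flow $(\pi_{ij})$ between them has cost $t+\sum r_{ij}\pi_{ij}$, where $t=\sum\varphi_i\mu_i-\sum\chi_i\nu_i$. By (3) and $r_{ii}=0$,
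$$t=\sum_iw_iD(u_i,v_i)+k\varepsilon(\varphi_{i_1}-\varphi_{i_1+1}+\chi_{i_2}-\chi_{i_2+1}). \tag{4}$$
This is independent of $A$ and $B$.

Put $x=\varepsilon\,\mathbf 1[A\cap B\ne\emptyset]$, and consider the flow whose only nonzero entries are among
$$\pi_{n1}=x,\qquad\pi_{i,i+1}=x+\xi_i+\zeta_i,\qquad\pi_{ii}=w_i-x-\xi_{i-1}-\zeta_i .$$
It has the required marginals. It is nonnegative, since $\pi_{ii}\ge\sigma/n-4k\varepsilon\ge0$. Its cost is $t+sx$.

No flow is cheaper. If $A\cap B=\emptyset$, this follows from $r_{ij}\ge0$. If $l\in A\cap B$, then $\sum_{i\le l}(\nu_i-\mu_i)=\varepsilon$. Every flow must then send mass at least $\varepsilon$ from sources $i>l$ to sinks $j\le l$, and $r_{ij}\ge s$ on these pairs. Therefore
$$\mathit{EMD}(\mu_A,\nu_B)=t+s\varepsilon\,\mathbf 1[A\cap B\ne\emptyset]. \tag{5}$$

*The gap.* The second term of (4) has magnitude at most $C\sigma/n$. So for large $n$ there is an interval $I\subseteq[0,t_0]$ of length $\sigma c_0/2$ such that, for every $\varepsilon\le\varepsilon_0$, each $t\in I$ is attained by some $\alpha$.

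By compactness, the oscillation of $f$ on such intervals is at least some $\omega>0$ independent of $n$. Choose two points of $I$ at which $f$ differs by at least $\omega$, and divide the segment between them into $\lceil t_0/(s\varepsilon_0)\rceil$ equal steps. On one step $[t,t+h]$ we have $h\le s\varepsilon_0$ and
$$|f(t+h)-f(t)|\ge\frac{\omega}{\lceil t_0/(s\varepsilon_0)\rceil}\ge c_1k^{-p-4}.$$
Take $\varepsilon=h/s$, choose $\alpha$ to attain this $t$, and apply $f$ to (5). ∎

We use Theorem 1 in the following form. Let $W$ be a $\pm1$ matrix with $m$ rows, put $r=\lfloor k/m\rfloor$, and regard $\{1,\dots,r\}\times\{1,\dots,m\}$ as a subset of the $k$-element set. For $r$-tuples $\mathbf i$ of rows and $\mathbf j$ of columns, let
$$A(\mathbf i)=\{(l,i_l):l\le r\},\qquad B(\mathbf j)=\{(l,x):W_{xj_l}=-1\}.$$
These sets are disjoint exactly when $W_{i_lj_l}=1$ for all $l$. Writing $K=f(\mathit{EMD})$, we obtain measures $\mu_{\mathbf i},\nu_{\mathbf j}\in O$ with
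$$K(\mu_{\mathbf i},\nu_{\mathbf j})=\lambda+\Delta\prod_{l=1}^r\frac{1+W_{i_lj_l}}2 . \tag{6}$$
Note that $|\lambda|$ is at most the maximum of $|K|$ on $\mathcal P(\Gamma)^2$.

## IV. Krein and Banach Spaces for EMD

We now show that (6) requires exponentially long feature vectors. The argument is a discrepancy bound for factorization norms, as used in communication complexity [20], combined with the usual tensorization of the type inequality.

**Theorem 2.** *If $X$ contains an obstacle $\Gamma$ and $f$ is a profile, then $K=f(\mathit{EMD})$ on $\mathcal P(\Gamma)$ does not factor through any Banach space of nontrivial type. In particular, $K$ is not decomposable on $\mathcal P(X)$.*

*Proof.* Suppose $K(\mu,\nu)=\langle a(\mu),b(\nu)\rangle$ with $E$ satisfying (1). The sets
$$Z_M=\{\mu:\|a(\mu)\|\le M,\ \|b(\mu)\|\le M\},\qquad M=1,2,\dots,$$
cover $\mathcal P(\Gamma)$. By Baire's theorem, the closure of some $Z_M$ contains a nonempty open set $O$.

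Choose $m$ with $Tm^{1/q-1}\le1/4$. Let $W$ be the $m\times2^m$ matrix whose columns are all the sign vectors. With uniform averages over rows and columns, (1) gives
$$\mathbb E_j\big\|\mathbb E_iW_{ij}x_i\big\|^2\le4^{-2}\,\mathbb E_i\|x_i\|^2 .$$
Put $W_{\mathbf{ij}}=\prod_lW_{i_lj_l}$. Applying this inequality to one coordinate at a time yields
$$\mathbb E_{\mathbf j}\big\|\mathbb E_{\mathbf i}W_{\mathbf{ij}}x_{\mathbf i}\big\|^2\le4^{-2r}\,\mathbb E_{\mathbf i}\|x_{\mathbf i}\|^2 .$$
Consequently, any measures $\mu_{\mathbf i},\nu_{\mathbf j}\in Z_M$ satisfy
$$\big|\mathbb E_{\mathbf i,\mathbf j}W_{\mathbf{ij}}K(\mu_{\mathbf i},\nu_{\mathbf j})\big|\le4^{-r}M^2. \tag{7}$$
Since $K$ is continuous, (7) also holds for measures in $O$.

For the measures in (6), the left side of (7) equals $|\Delta|2^{-r}$. Thus $M^2\ge c_1k^{-p-4}2^{\lfloor k/m\rfloor}$ for infinitely many $k$, which is impossible. ∎

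The main result follows. Its first two conditions were already known to be equivalent [5]–[7].

**Theorem 3.** *Let $(X,d)$ be a path-connected metric space, and let $D=d$. The following are equivalent for kernels on $\mathcal P(X)$.*

1. *$X$ is a real tree.*
2. *EMD is CND.*
3. *For some profile $f$, the kernel $f(\mathit{EMD})$ is decomposable.*
4. *For some profile $f$, the kernel $f(\mathit{EMD})$ factors through a Banach space of nontrivial type.*

*Proof.* Finitely many points of a real tree span a finite weighted tree. For measures on those points,
$$\mathit{EMD}(\mu,\nu)=\sum_e\ell_e\,|\mu(S_e)-\nu(S_e)|,$$
where $\ell_e$ is the length of the edge $e$ and $S_e$ is one of its two sides [5]. This is a sum of CND kernels. Approximation by finitely supported measures then gives 1 ⇒ 2.

Taking $f(t)=e^{-t}$ gives 2 ⇒ 3, and 3 ⇒ 4 was noted after Definition 2. Lemma 1 and Theorem 2 give 4 ⇒ 1. ∎

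**Corollary 1.** *In each of the following cases, no profile of EMD is decomposable or factors through a Banach space of nontrivial type.*

1. *$D=d^p$ or $D=\min\{d,\tau\}^p$ with $p,\tau>0$, and $X$ contains a simple closed curve.*
2. *$D=\min\{d,\tau\}$ with $\tau>0$, and $X$ is path-connected with diameter greater than $\tau$.*
3. *$D=d^\alpha$ with $0<\alpha<1$, and $X$ is path-connected with more than one point.*

*Proof.* In the first case, the curve is an obstacle. In the other two, $D$ is a metric with the same topology as $d$, so by Theorem 3 it suffices to show that $(X,D)$ is not a real tree.

In the second case, take an arc from $a$ to $b$ with $d(a,b)>\tau$. Its points $x\ne b$ near $b$ satisfy $D(a,x)+D(x,b)>\tau=D(a,b)$. In the third case, the triangle inequality for $D$ is strict on all triples of distinct points. ∎

The first case covers every finite-order Wasserstein distance on circles, spheres, and Euclidean domains of dimension at least two. The second shows that an active threshold destroys decomposability even on the line, where unthresholded EMD is CND.

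The corollary also applies to the kernels that Gardner et al. [1] form by charging unmatched mass at a flat rate $\tau$. On probability measures, their earth mover's intersection, its $n$-fold nested transformation, and their earth mover's Jaccard distance are, respectively,
$$2\tau-\mathit{EMD},\qquad\frac{2\tau-\mathit{EMD}}{2\tau+(2^n-1)\mathit{EMD}},\qquad\frac{2\,\mathit{EMD}}{2\tau+\mathit{EMD}} .$$
Each is a profile of EMD, as are their exponentials. They show that sufficiently deep nesting makes the kernel PD on any fixed finite sample. In the cases above, no depth makes it even decomposable on the whole space.

## V. The Size of the Negative Part

In this section, $\Gamma$ is an obstacle with exponent $p$, $f$ is a profile, and $K=f(\mathit{EMD})$ on $\mathcal P(\Gamma)$. We write $\|\cdot\|_q$ for the Schatten $q$-norm and $J$ for an all-ones matrix.

### A. Finite Samples

Every $N\times N$ matrix $G$ with bounded entries has $\|G\|_1\le\sqrt N\|G\|_2=O(N^{3/2})$. EMD attains this exponent.

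**Theorem 4.** *For every $\varepsilon>0$, there are arbitrarily large $N$ and $N$ finitely supported measures whose kernel matrix $G$ has negative eigenvalues of total magnitude at least $N^{3/2-\varepsilon}$. The same bound holds for its positive eigenvalues.*

*Proof.* Assume $\varepsilon<1/2$. Let $W$ be an $m\times m$ Hadamard matrix, with $m$ so large that
$$\|(J+W)/2\|_1\ge(m^{3/2}-m)/2\ge m^{(3-\varepsilon)/2}.$$
Take the $N=2m^r$ measures in (6). The trace norm is multiplicative under tensor products and does not increase on passing to a submatrix. Hence
$$\|G\|_1\ge|\Delta|\,m^{r(3-\varepsilon)/2}-|\lambda|m^r .$$
Here $|\Delta|$ is at least a constant times $(\log N)^{-p-4}$. The two eigenvalue totals are $(\|G\|_1\pm\operatorname{tr}G)/2$, and $\operatorname{tr}G=Nf(0)$. ∎

Krein support vector machines train on the matrix obtained by flipping the negative eigenvalues of $G$. On these samples, its average diagonal entry is at least $N^{1/2-\varepsilon}$, although every diagonal entry of $G$ equals $f(0)$.

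**Corollary 2.** *There is a probability distribution on $\mathcal P(\Gamma)$ under which the integral operator $T_K$ belongs to no Schatten class with $q<2$.*

*Proof.* Let $\Pi_l$ be the empirical distribution of a sample from Theorem 4 with $\varepsilon=1/l$, size $N_l\ge2^{l^2}$, and matrix $G_l$. Put $\Pi=\sum_{l\ge1}2^{-l}\Pi_l$.

The density $\varrho=\mathrm d\Pi_l/\mathrm d\Pi$ is at most $2^l$. On $L_2(\Pi)$, the operator $\varrho^{1/2}T_K\varrho^{1/2}$ has the same nonzero eigenvalues as $G_l/N_l$. For $1\le q<2$, Hölder's inequality gives
$$\|T_K\|_q\ge2^{-l}N_l^{1/q-2}\|G_l\|_1\ge2^{-l}N_l^{1/q-1/2-1/l}\to\infty .$$
The classes with $q<1$ are contained in the trace class. ∎

This is optimal, since bounded kernels are Hilbert–Schmidt.

### B. Approximate Decompositions

One might settle for a decomposable kernel that is uniformly close to $K$. The next theorem bounds the cost of doing so. Its proof adapts Razborov's polynomial method for disjointness [21]; see also [22].

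**Theorem 5.** *There is $c_2>0$ such that the following holds for a sequence of values $\varepsilon\to0$. If $K_\pm$ are PD and $|K_+-K_--K|\le\varepsilon$ on $\mathcal P(\Gamma)^2$, then*
$$S:=\sup_\mu\,[K_+(\mu,\mu)+K_-(\mu,\mu)]\ge\exp\big(c_2\,\varepsilon^{-1/(2p+8)}\big).$$

*Proof.* Assume $S<\infty$. Take a large $k$ from Theorem 1, and put $\varepsilon=c_1k^{-p-4}/4$. Let $W$ have the four rows $\pm(1,1,-1,-1)$ and $\pm(1,-1,1,-1)$. Its row and column sums vanish, and its operator norm is $2\sqrt2$. Hence $J+zW$ has operator norm $4$ for all complex $|z|\le\sqrt2$.

Using the measures in (6), define
$$M_{\mathbf{ij}}=\frac{(K_+-K_-)(\mu_{\mathbf i},\nu_{\mathbf j})-\lambda}{\Delta},\qquad P(z)=16^{-r}\sum_{\mathbf i,\mathbf j}M_{\mathbf{ij}}\prod_{l=1}^r(1+zW_{i_lj_l}).$$
Put $\Lambda=(S+|\lambda|)/|\Delta|$. The factorization after Definition 2 gives $\|M\|_1\le4^r\Lambda$. Therefore $|P(z)|\le\Lambda$ for $|z|\le\sqrt2$.

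For $z\in[-1,1]$, the weights in $P(z)$ form a probability distribution under which the $W_{i_lj_l}$ are independent and equal $1$ with probability $(1+z)/2$. By (6),
$$\Big|P(z)-\Big(\frac{1+z}2\Big)^r\Big|\le\frac14 .$$
By Cauchy's estimates, the Taylor polynomial $Q$ of $P$ of degree $\ell=\lceil2\log_2\Lambda\rceil+12$ is within $1/20$ of $P$ on $[-1,1]$. Thus $|Q|\le1.3$ on this interval, $Q(1)\ge0.7$, and $Q(1-4/r)\le e^{-2}+0.3<0.44$.

Markov's inequality, $\max|Q'|\le\ell^2\max|Q|$ on $[-1,1]$, now gives $\ell^2\ge r/20$. So $\log\Lambda$, and hence $\log S$, is at least a constant times $\sqrt k$. ∎

In particular, binning is not a cheap remedy. Let $D=d$ and let $f$ be Lipschitz. Rounding measures to a finite $\delta$-net changes $K$ by $O(\delta)$. Along a sequence $\delta\to0$, every decomposition of the resulting histogram kernel therefore has $\log S=\Omega(\delta^{-1/10})$.

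## VI. Conclusion

Over path-connected metric spaces, allowing an indefinite inner product or a uniformly convex feature space does not enlarge the class of ground metrics for which EMD kernels have a feature map. Real trees are the only examples. Every other such space produces a copy of set disjointness, and with it kernel matrices that are almost as indefinite as bounded matrices can be. These are worst-case statements. They do not contradict the accuracy observed in [1], [4], and [13], but a Krein space on all of $\mathcal P(X)$ cannot be its explanation.

Some questions remain. We have not classified spaces that are not path-connected, nor non-metric ground distances on spaces without closed curves. The latter behave differently: for $D=|x-y|^4$ on an interval, expanding the quantile formula for EMD shows that it is decomposable, although $D$ is not CND. We also do not know the best exponent in Theorem 5.

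## Appendix A: Transportation Along a Curve

This appendix proves Lemma 2. We build a path of alternating sources and sinks along $\Gamma$, remove its near-shortcuts, and close it at a prescribed cost.

**A reduced cost.** Parametrize $\Gamma$ by $[-3,3]$, injectively except that the endpoints coincide for a closed curve. We write $D(x,y)$ and $d(x,y)$ for the values at the corresponding points, and $|x-y|$ for the distance between parameters.

For a closed curve, let $g=0$. For a bent arc from $a$ to $b$, we use a function known from the study of Lipschitz spaces [23]:
$$g(x)=\frac{d(a,b)\,d(x,a)}{H(x)},\qquad H(x)=d(x,a)+d(x,b).$$
The identity
$$d(x,a)H(y)-d(y,a)H(x)=[d(x,a)-d(y,a)]\,d(y,b)+d(y,a)\,[d(y,b)-d(x,b)]$$
and symmetry give
$$|g(x)-g(y)|\le\frac{d(a,b)}{\max\{H(x),H(y)\}}\,d(x,y).$$
Since the arc is bent, $H>d(a,b)$ at its interior points.

In both cases, the continuous function $c(x,y)=D(x,y)-g(x)+g(y)$ therefore satisfies:

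- $0\le c\le2D$ and $c(3,-3)=0$;
- $c(x,y)>0$ whenever $0<|x-y|<6$;
- $c\ge\kappa d^p$ on $[-1,1]^2$ for some $\kappa>0$.

We use two scales $0<\rho<\beta/10$. Below, $o(1)$ denotes a quantity that tends to zero with $\beta$, uniformly in $\rho$. By compactness,
$$c(x,y)=o(1)\quad\Longrightarrow\quad|x-y|=o(1)\ \text{ or }\ |x-y|=6-o(1). \tag{8}$$
We fix $\beta$ sufficiently small and then let $\rho\to0$.

Each point we place is a source or a sink and has a *height* $\psi$. A *pair* consists of a source $u$ and a sink $v$. Its *slack* is $c(u,v)-\psi(u)+\psi(v)$, and it is *local* if $|u-v|\le1$.

**Step 1: A path.** Let $\eta$ be the continuous function that equals $\rho$ on $[-1,1]$, equals $\beta$ outside $(-2,2)$, and is affine in between. Start with a sink $y_0=-3$ of height $-\beta$, and then alternate sources and sinks. A source at $z$ receives height $\eta(z)$, and every later sink receives height $0$.

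Given $y_i$, let $z^*$ be the largest $z\in[y_i,\min\{y_i+1,3\}]$ at which a point of the opposite kind would have slack at most $0$ with $y_i$. It exists because the slack at $z=y_i$ is negative. The resulting pair has $c\le2\beta$, so $z^*-y_i=o(1)$ by (8).

If $z^*=3$, stop. Otherwise set $y_{i+1}=z^*$. By continuity, $y_{i+1}>y_i$ and the pair has slack exactly $0$.

Each step has $c\ge\rho$, so the process stops by uniform continuity. Its last point is at $3-o(1)$. By the maximality of each $z^*$, all local pairs have nonnegative slack.

A step with both ends outside $(-2,2)$ has $c\ge\beta$. Hence the number of points outside $(-2,2)$ is at most an integer $C$ that does not depend on $\rho$.

**Step 2: Removing shortcuts.** Call a local, nonconsecutive pair a *chord*, and let $N$ be the current number of points. While some chord has slack less than $\rho/N^2$, do the following:

1. Choose a chord of least slack and delete the points strictly between its ends.
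2. Add a common constant to the heights of its later end and all subsequent points, so that its slack becomes $0$.

Sources and sinks still alternate. Consecutive pairs remain local and have slack $0$. The slack of any other chord changes by at most the least slack, so it stays nonnegative.

Since $N$ strictly decreases, the procedure ends, and each height changes in total by at most $\rho\sum_{N\ge4}N^{-2}\le\rho$. The first and last points survive, and $\psi(y_0)$ is unchanged.

Renumber the survivors, let $N$ be their number, and put $s=\rho/N^2$. Every chord now has slack at least $s$. All heights have magnitude at most $2\beta$, so consecutive points are $o(1)$ apart by (8).

In particular, the path visits both $[-1,-1/2]$ and $[1/2,1]$, whose images are at positive $d$-distance. Each step inside $[-1,1]$ has $c\le3\rho$, and hence $d\le(3\rho/\kappa)^{1/p}$. The triangle inequality for $d$ gives a constant $c_3>0$, independent of $\rho$, with
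$$N\ge c_3\rho^{-1/p},\qquad s\ge c_3^{\,p}N^{-p-2}. \tag{9}$$

**Step 3: Closing the path.** By (8), a nonlocal pair of slack at most $s$ has its ends at $-3+o(1)$ and $3-o(1)$. Let $y_j$ be the first point that forms such a pair with an earlier point, if there is one.

Suppose first that $y_j$ is a source or does not exist. Call the points before $y_j$ *old*; if $y_j$ does not exist, all points are old. Every nonconsecutive pair of old points has slack at least $s$. Taking minima over old sinks $v$, define
$$F(z)=\min_{v\ge0}\,[\psi(v)+c(z,v)],\qquad G(z)=\min_{v<0}\,[\psi(v)+c(z,v)].$$

Let $z_0$ be the last old source, so that $z_0=3-o(1)$. Then $F(z_0)=\psi(z_0)$ and $G(z_0)\ge\psi(z_0)+s$. Choose a second point $z_1$ as follows.

- If $y_j$ exists, take $z_1=y_j$. Its slack with every old sink $v\ge0$ is nonnegative, and is zero for $v=y_{j-1}$. Thus $F(z_1)=\psi(y_j)$, while $G(z_1)\le\psi(y_j)+s$.
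- Otherwise, take $z_1=3$. Then $G(z_1)\le\psi(y_0)+c(3,-3)=-\beta$, while $F(z_1)\ge-\rho$.

In either case, the intermediate value theorem gives $z\in[z_0,z_1]$ with $G(z)-F(z)=s$. Place a new source of height $F(z)$ at $z$.

Both $z$ and some old sink are at $3-o(1)$, so $F(z)$ and $G(z)$ are $o(1)$. By (8), a sink attaining $G(z)$ is at $-3+o(1)$, and a sink attaining $F(z)$ is at $3-o(1)$. Keep only these two sinks, the points between them, and the new source. Label them
$$v_1,u_1,v_2,\dots,u_{n-1},v_n,\qquad u_n=z .$$

Put $\varphi_i=\psi(u_i)+g(u_i)$ and $\chi_i=\psi(v_i)+g(v_i)$. Then $r_{ij}$ is the slack of $(u_i,v_j)$, and property 1 holds.

The new source has slack at least $s$ with every sink $v<0$, by the definition of $G$. It has slack greater than $s$ with every sink in $[0,2]$, by (8). So a pair $(u_i,v_j)$ with $j<i$ can have slack below $s$ only if $i=n$ and $j>n-C$. This proves property 2.

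If instead $y_j$ is a sink, exchange the roles of sources and sinks, replace $c(x,y)$ by $c(y,x)$, and negate the heights. This preserves all slacks. The argument above then applies, since it did not use $c(3,-3)=0$ when $y_j$ exists. Undo the exchange and label the retained points in reverse order, starting with the new sink as $v_1$. Property 1 holds as before. The exceptional pairs now have $j=1$ and $i\le C$, so property 2 holds as well.

**Step 4: The remaining properties.** All points of the pruned path in $(-2,2)$ were kept, so $2n\ge N-C$. By (9), $n\to\infty$ as $\rho\to0$, and $s$ is at least a constant times $n^{-p-2}$. The numbers $\varphi_i,\chi_i$ are bounded independently of $\rho$, so we may enlarge $C$ to bound them.

The $v_i$ are $o(1)$-dense in $[-3,3]$, and $|u_i-v_i|=o(1)$. This gives property 3 for small $\beta$.

Finally, a pair $(u_i,v_i)$ near $5/2$ has $D\ge c/2\ge(\beta-2\rho)/2\ge0.4\beta$. A pair $(u_i,v_i)$ near $0$ has $c\le3\rho$, so its value of $D$ tends to $0$ with $\rho$. This gives property 4. ∎

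## References

[1] A. Gardner, C. A. Duncan, J. Kanno, and R. R. Selmic, "On the definiteness of earth mover's distance and its relation to set intersection," arXiv:1510.02833.

[2] Y. Rubner, C. Tomasi, and L. J. Guibas, "The earth mover's distance as a metric for image retrieval," *Int. J. Comput. Vis.*, vol. 40, 2000.

[3] O. Pele and M. Werman, "Fast and robust earth mover's distances," *Proc. ICCV*, 2009.

[4] J. Zhang, M. Marszałek, S. Lazebnik, and C. Schmid, "Local features and kernels for classification of texture and object categories: A comprehensive study," *Int. J. Comput. Vis.*, vol. 73, 2007.

[5] S. N. Evans and F. A. Matsen, "The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples," *J. R. Stat. Soc. B*, vol. 74, 2012.

[6] A. Godard, "Tree metrics and their Lipschitz-free spaces," *Proc. Amer. Math. Soc.*, vol. 138, 2010.

[7] J. Bretagnolle, D. Dacunha-Castelle, and J.-L. Krivine, "Lois stables et espaces $L^p$," *Ann. Inst. H. Poincaré B*, vol. 2, 1966.

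[8] A. Naor and G. Schechtman, "Planar earthmover is not in $L_1$," *SIAM J. Comput.*, vol. 37, 2007.

[9] C. Gartland, M. Ostrovskii, Y. Rabani, and R. Young, "$L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids," arXiv:2602.19434.

[10] L. Schwartz, "Sous-espaces hilbertiens d'espaces vectoriels topologiques et noyaux associés," *J. Analyse Math.*, vol. 13, 1964.

[11] C. S. Ong, X. Mary, S. Canu, and A. J. Smola, "Learning with non-positive kernels," *Proc. ICML*, 2004.

[12] G. Loosli, S. Canu, and C. S. Ong, "Learning SVM in Kreĭn spaces," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 38, 2016.

[13] M. Togninalli, E. Ghisu, F. Llinares-López, B. Rieck, and K. Borgwardt, "Wasserstein Weisfeiler–Lehman graph kernels," *Proc. NeurIPS*, 2019.

[14] N. Da Costa, C. Mostajeran, J.-P. Ortega, and S. Said, "Geometric learning with positively decomposable kernels," arXiv:2310.13821.

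[15] S. Lim and F. Mémoli, "Classical multidimensional scaling on metric measure spaces," arXiv:2201.09385.

[16] T. Ma and E. Stepanov, "On eigenvalues and eigenfunctions of the operators defining multidimensional scaling on some symmetric spaces," arXiv:2401.11571.

[17] H. Zhang, Y. Xu, and J. Zhang, "Reproducing kernel Banach spaces for machine learning," *J. Mach. Learn. Res.*, vol. 10, 2009.

[18] G. Pisier, *Martingales in Banach Spaces*. Cambridge Univ. Press, 2016.

[19] J. Rabin, J. Delon, and Y. Gousseau, "Transportation distances on the circle," *J. Math. Imaging Vis.*, vol. 41, 2011.

[20] N. Linial and A. Shraibman, "Lower bounds in communication complexity based on factorization norms," *Random Structures Algorithms*, vol. 34, 2009.

[21] A. A. Razborov, "Quantum communication complexity of symmetric predicates," *Izv. Math.*, vol. 67, 2003.

[22] A. A. Sherstov, "The pattern matrix method," *SIAM J. Comput.*, vol. 40, 2011.

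[23] Y. Ivakhno, V. Kadets, and D. Werner, "The Daugavet property for spaces of Lipschitz functions," *Math. Scand.*, vol. 101, 2007.

[24] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.
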